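# Exact Volumes for the Relaxation of Binary Total Variation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary total variation problem with a linear data term can be solved by thresholding its convex relaxation. Under a volume constraint this works for some volumes and fails for others. The failures are located here for Morse data and a small weight $\beta$ of the total variation. At levels that stay away from the boundary, they occur only near the volumes associated with critical points. In dimension $d\le7$, every critical point produces a set of inexact volumes whose measure has exact order $\beta^{d/3}$. In every dimension $d\ge8$, there is an open set of saddle Hessians that produce no inexact volume at all. Equivalently, the Rudin-Osher-Fatemi model with a small weight creates a plateau at every nondegenerate saddle if and only if $d\le7$. The proofs rely on a homotopy argument and on a uniqueness theorem for sets of prescribed mean curvature near the cones of Simons and Lawson.

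## 1. Introduction

We study the volume constrained binary problem
$$\min_{u\in BV(\Omega;\{0,1\})}\int_\Omega g\,u\,dz+\beta J(u)\quad\text{s.t.}\quad\int_\Omega u\,dz=V\tag{1.1}$$
and its convex relaxation
$$\min_{u\in BV(\Omega;[0,1])}\int_\Omega g\,u\,dz+\beta J(u)\quad\text{s.t.}\quad\int_\Omega u\,dz=V.\tag{1.2}$$
Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain, $g\in C(\overline\Omega)\cap C^2(\Omega)$, $\beta>0$, and $0<V<|\Omega|$. By $J(u)=\int_\Omega|Du|$ we denote the Euclidean total variation, and $\operatorname{Per}(E)=J(\chi_E)$.

Without the constraint, almost every level set of a relaxed solution solves the binary problem [5, 3]. Burger, Dong and Hintermüller [3, Sec. 2.5] state the same for (1.1) and every $V$, with a view to composite membranes and topology optimization. This cannot hold in general: for $g=0$, the only solution of (1.2) is the constant $V/|\Omega|$. Their argument needs the volume of a minimizer to depend continuously on the Lagrange multiplier, but it may jump.

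We therefore ask for which volumes their conclusion is true. Call $V$ *exact* if, for every solution $u$ of (1.2), the function $\chi_{\{u>s\}}$ solves (1.1) for almost every $s\in(0,1)$.

For the isoperimetric profile of a domain, the analogous relaxation is known to give only a convex envelope [7]. The level set description [1] of the Rudin-Osher-Fatemi (ROF) model [16] turns our question into one about staircasing, since inexact volumes correspond to plateaus of the denoised datum. Staircasing is well understood for $d=1$ [15]. For $d\ge2$, the closest result is due to Jalalzai [11], who proved that plateaus occur at global extrema of the datum and at all extrema of the solution. We know of no corresponding result for saddle points. The bound $d\le7$ appears in the continuity theory of the ROF model [4], but continuity was later obtained in all dimensions [14]. For our question the bound turns out to be sharp.

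We work with small $\beta$ and with levels of $g$ that do not meet $\partial\Omega$. Regular values then give only exact volumes. A nondegenerate critical point of Morse index $k$ gives a set of inexact volumes of measure $O(\beta^{d/3})$, and the following holds.

- If $d\le7$ or $k\in\{0,1,d-1,d\}$, this set contains an interval of length $c\beta^{d/3}$ (Theorem 4.2).
- If $d\ge9$ and $2\le k\le d-2$, or if $d=8$ and $3\le k\le5$, it is empty for a nonempty open set of Hessians (Theorem 5.3). No symmetry of $g$ or $\Omega$ is needed.

Only $d=8$ with $k\in\{2,6\}$ remains. We show that the first conclusion holds there, conditionally on a classification of minimizing cones announced by Halavati, Lihn and Spolaor; see [21, footnote 4]. Nothing else depends on that announcement.

Section 2 relates exact volumes to plateaus and collects tools. Section 3 treats regular values and the upper bound. The two cases above are proved in Sections 4 and 5, and Section 6 concludes.

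## 2. Exact volumes and plateaus

### 2.1. The Lagrangian problem

For $t\in\mathbb R$ and $E\subset\Omega$, let
$$\mathcal E_t(E)=\beta\operatorname{Per}(E)+\int_E(g-t)\,dz .$$
Let $w$ minimize the ROF functional $\beta J(w)+\frac12\|w-g\|_{L^2}^2$. For every $t$, the sets $E_t^-=\{w<t\}$ and $E_t^+=\{w\le t\}$ are the smallest and the largest minimizer of $\mathcal E_t$; see [1] and [11, Thm. 2.10]. We call $\{w=t\}$ a *plateau* if it has positive measure. The following consequence is elementary.

**Proposition 2.1.** *The set of inexact volumes is $\bigcup_t\,(|E_t^-|,|E_t^+|)$. For an exact volume, (1.2) has a unique solution, and this solution is binary.*

*Proof.* Let $t$ satisfy $|E_t^-|\le V\le|E_t^+|$, and let $u_V$ be the convex combination of $\chi_{E_t^-}$ and $\chi_{E_t^+}$ with integral $V$. By the coarea formula,
$$\int_\Omega(g-t)u\,dz+\beta J(u)=\int_0^1\mathcal E_t(\{u>s\})\,ds .$$
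Thus $u_V$ minimizes the left side over $BV(\Omega;[0,1])$. The solutions of (1.2) are therefore the feasible $u$ for which almost every level set minimizes $\mathcal E_t$, and they satisfy $\chi_{E_t^-}\le u\le\chi_{E_t^+}$. If $V=|E_t^\pm|$, this forces $u=\chi_{E_t^\pm}$. Otherwise no level set of $u_V$ has volume $V$. ∎

### 2.2. Sets of prescribed mean curvature

Let $U$ be open and $f\in C^1(U)$. A set $E$ is an *$f$-minimizer* in $U$ if it minimizes $\operatorname{Per}(E)+\int_Ef$ under compactly supported changes. It is *entire* if $U=\mathbb R^d$. Its complement is a $(-f)$-minimizer, and $(E-p)/s$ is a minimizer for $sf(p+s\,\cdot)$. Minimizers of $\mathcal E_t$ are $(g-t)/\beta$-minimizers in $\Omega$.

We identify $E$ with the open set of points near which it has full measure. We write $\nu$ for the outer normal, $H=\operatorname{div}\nu$ for the mean curvature, and $A$ for the second fundamental form. The following facts are standard; see [13, Part III], combined with Schauder estimates [9].

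**(M1)** Both $E$ and its complement satisfy lower density estimates at points of $\partial E$. Tangent cones exist and are $0$-minimizers. This much only requires $\operatorname{Per}(E)\le\operatorname{Per}(F)+C|E\triangle F|$ for local competitors $F$. A point is regular if a tangent cone there is a half-space. The regular part is $C^2$ and satisfies $H+f=0$. The singular set is closed and $\mathcal H^{d-1}$-null. It is empty for $d\le7$ and discrete for $d=8$.

**(M2)** Let $E_n$ be $f_n$-minimizers in sets exhausting $\mathbb R^d$, with $f_n\to f$ in $C^1_{loc}$. Then a subsequence converges in $L^1_{loc}$ to an entire $f$-minimizer $E$, with local Hausdorff convergence of the boundaries. Near compact subsets of the regular part of $\partial E$, the boundaries are single graphs converging in $C^2$.

**(M3)** Let $G$ be a $C^2$ domain and $p\in\partial E\cap\partial G$. If $E\subset G$ near $p$, then $p$ is regular and $f(p)\le-H_G(p)$. If $G\subset E$ near $p$, then $p$ is regular and $f(p)\ge-H_G(p)$.

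**(M4)** Let $E$ be an $f$-minimizer and $E'$ an $f'$-minimizer in $U$. If $E\setminus E'\Subset U$ and $f>f'$ on $E\setminus E'$, then $E\subset E'$. This follows by comparison with $E\cap E'$ and $E\cup E'$.

We also need a rough bound on the position of a minimizer.

**Lemma 2.2.** *Let $E$ be an $f$-minimizer in $B_r(p)$. With $C_0=C_0(d)$, we have $\inf_{B_r(p)}f\le C_0/r$ if $p\in\overline E$, and $\sup_{B_r(p)}f\ge-C_0/r$ if $p\notin E$. For minimizers of $\mathcal E_t$, the same holds on $B_r(p)\cap\Omega$ for all $p\in\Omega$ and $r\le r_0$, with $r_0$ and $C_0$ depending on $\Omega$.*

*Proof.* Let $p\in\overline E$ and $a=\inf_{B_r(p)}f>0$. Put $\mu(s)=|E\cap B_s(p)|>0$. Comparison with $E\setminus B_s(p)$ gives
$$\operatorname{Per}(E;B_s(p))+a\mu(s)\le\mu'(s)\quad\text{for a.e. }s<r.$$
The (relative) isoperimetric inequality yields $\mu^{(d-1)/d}\le C\mu'$, so that $\mu(s)\ge cs^d$. Since $a\mu\le\mu'\le Cs^{d-1}$, we obtain $a\le C_0/r$. For $p\notin E$, pass to the complement. ∎

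Taking $r=\sqrt\beta$, we find $\delta_\beta\to0$ such that every minimizer $E$ of every $\mathcal E_t$ satisfies
$$\{g<t-\delta_\beta\}\subset E\subset\{g\le t+\delta_\beta\}.\tag{2.1}$$

### 2.3. The range of volumes

From now on we examine one critical point at a time.

**Assumption 2.3.** $I=[t_1,t_2]$ contains no value of $g|_{\partial\Omega}$, and $g^{-1}(I)$ contains at most one critical point. If there is one, it is nondegenerate and its value lies in $(t_1,t_2)$. We then normalize it to be the origin, with $g(0)=0$, and denote its index by $k$.

Set
$$N_\beta=\bigcup_{t\in I}\,(|E_t^-|,|E_t^+|).$$
These are all the inexact volumes in $[|E_{t_1}^-|,|E_{t_2}^+|]$. By (2.1), this range converges to $[|\{g<t_1\}|,|\{g<t_2\}|]$ as $\beta\to0$. Moreover, $|N_\beta|$ is the total measure of the plateaus with height in $I$.

## 3. Exactness away from critical points

### 3.1. Steep points

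Where $f$ is nearly affine, the distance between two minimizers obeys a strong form of the maximum principle. Write $z=(z',z_d)$, $Z_s=\{|z'|<s,\ |z_d|<1\}$ and $\kappa=4\sqrt d$.

**Lemma 3.1.** *For every small $\varepsilon>0$ there is $\eta\in(0,\varepsilon)$ with the following property. Let $E,E'$ be $f$-minimizers in $B_{1/\eta}$, where $|\nabla f-e_d|\le\eta$, and let $0\in\partial E\cup(E\triangle E')$. Then, in $Z_{3\kappa}$, both sets are subgraphs of functions with $C^2$ norm at most $\varepsilon$. The function $h=\operatorname{dist}(\cdot,\partial E')$ satisfies*
$$|(E\triangle E')\cap B_1|\le C\sup_{\partial E\cap Z_{2\kappa}}h.\tag{3.1}$$
*If $0\in\partial E$, then also*
$$h(0)\le\tfrac12\sup_{\partial E\cap Z_{2\kappa}}h,\qquad h(0)\le C\,|(E\triangle E')\cap Z_{2\kappa}|.\tag{3.2}$$

*Proof.* We first show that $\{z_d<0\}$ is the only entire $z_d$-minimizer $F$. By Lemma 2.2, $F$ is nonempty and $z_d$ is bounded above on it. For small $\delta>0$, the function $\Psi=z_d-\delta|z|^2$ attains its maximum over $\overline F$ at a point $p$, and $\nabla\Psi(p)=e_d+O(\sqrt\delta)$. Hence $p\in\partial F$, and (M3) gives $p_d\le C\delta$. Thus $\Psi\le C\delta$ on $F$, and $\delta\to0$ yields $F\subset\{z_d\le0\}$. The complement is treated alike.

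Now consider a sequence of configurations with $\eta\to0$. The values $f(0)$ are bounded by Lemma 2.2. By (M2), along a subsequence both sets converge to the same half-space $\{z_d<\tau\}$, and the condition at the origin forces $\tau=0$. This proves the graph property.

Let $v$ be the difference of the two graph functions. Subtracting their equations gives
$$a_{ij}\partial_{ij}v+b\cdot\nabla v-cv=0,\qquad|a_{ij}-\delta_{ij}|+|b|+|c-1|\le C\varepsilon .$$
The function $1+|z'|^2/(4d)$ is a supersolution and equals $5$ for $|z'|=\kappa$. Hence $5|v(0)|\le\max_{|z'|=\kappa}|v|$. The local maximum principle [9, Thm. 9.20] gives $|v(0)|\le C\int_{|z'|<\kappa}|v|$. Since $|v|/2\le h\le|v|$ at corresponding points with $|z'|\le2\kappa$, the assertions follow. ∎

We fix a small $\varepsilon=\varepsilon(d)$ and the associated $\eta$. Put $\ell=\ell(z)=|\nabla f(z)|^{-1/2}$. A point $z$ with $\nabla f(z)\ne0$ is called *steep* if $B_{\ell/\eta}(z)\subset U$ and $|\nabla f-\nabla f(z)|\le\eta|\nabla f(z)|$ on this ball. At a steep point, Lemma 3.1 applies after a rigid motion and a rescaling by $\ell$. In particular, steep points of $\partial E$ are regular and satisfy
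$$\partial_\nu f\ge\tfrac9{10}|\nabla f|,\qquad|A|^2\le\tfrac12|\nabla f|.\tag{3.3}$$

We also obtain a uniqueness criterion.

**(U)** If all points of $\partial E\cup(E\triangle E')$ are steep and $\ell$ is bounded on this set, then $E=E'$.

Indeed, $\sup_{\partial E}h$ is finite, so it vanishes by (3.2). Then $E\triangle E'$ is null by (3.1).

### 3.2. The critical scale

Suppose that the origin is a critical point. If $E$ minimizes $\mathcal E_t$, then the *rescaled minimizer* $\beta^{-1/3}E$ is a $(g_\beta-\tau)$-minimizer, where
$$g_\beta(z)=\beta^{-2/3}g(\beta^{1/3}z),\qquad\tau=\beta^{-2/3}t .$$
As $\beta\to0$, the functions $g_\beta$ converge in $C^2_{loc}$ to $Q(z)=\frac12z\cdot D^2g(0)z$.

**Lemma 3.2.** *There are $R,T>0$, depending only on $d$ and on bounds for $D^2g(0)$ and its inverse, such that the following holds for small $\beta$. Let $E,E'$ be two rescaled minimizers with the same $t\in I$, or two entire $(Q-\tau)$-minimizers.*

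*(i) All points of $\partial E\cup(E\triangle E')$ outside $B_R$ are steep, with $4\kappa\ell\le1$.*

*(ii) If $|\tau|>T$, then $E=E'$.*

*(iii) Let $M$ be the supremum of $h=\operatorname{dist}(\cdot,\partial E')$ on $\partial E\cap\{R\le|z|\le R+1\}$, with $\sup\emptyset=0$. Then*
$$h(z)\le2^{R+1-|z|}M\quad\text{on }\partial E\setminus B_R,\tag{3.4}$$
*and, with $C$ independent of $\beta$ and $\tau$,*
$$|E\triangle E'|\le C\,|(E\triangle E')\cap B_{R+2}|.\tag{3.5}$$

*Proof.* (i) Choose a compact neighborhood $\Gamma\subset\Omega$ of $g^{-1}(I)$ containing no further critical point. By (2.1), the points in question lie in $\beta^{-1/3}\Gamma$. There are $\Lambda$, depending only on the stated bounds, and $\delta>0$ such that
$$|z|/\Lambda\le|\nabla g_\beta|\le\Lambda|z|,\qquad|D^2g_\beta|\le\Lambda\qquad\text{for }|z|\le2\delta\beta^{-1/3}.$$
This gives (i) for $R\le|z|\le\delta\beta^{-1/3}$ with $R=R(d,\Lambda)$. The same argument applies to $Q$ on all of $\mathbb R^d\setminus B_R$. Near the rest of $\beta^{-1/3}\Gamma$, the Hessian of $g_\beta$ is bounded and $|\nabla g_\beta|\ge c\beta^{-1/3}$. So (i) holds there once $\beta$ is small.

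(ii) For large $|\tau|$, Lemma 2.2 shows that $\partial E\cup(E\triangle E')$ misses $B_R$. Now apply (U).

(iii) Let $M(r)=\sup_{\partial E\setminus B_r}h$, which is finite for $r\ge R$. By (3.2), $M(r)\le\frac12M(r-1)$ for $r\ge R+1$. Hence $M(R)=M$, and (3.4) follows.

Let $z\in E\triangle E'$ with $|z|\ge R+1$. By (3.1) and $1/\ell\le C|z|^{1/2}$, the set $E\triangle E'$ occupies at most the fraction $C|z|^{1/2}2^{-|z|}M$ of $B_\ell(z)$. The Besicovitch covering theorem gives $|(E\triangle E')\setminus B_{R+1}|\le CM$. Finally, $\ell\ge c$ on the annulus defining $M$. The second inequality in (3.2) therefore gives $M\le C|(E\triangle E')\cap B_{R+2}|$. ∎

We arrive at the main result of this section.

**Theorem 3.3.** *Let Assumption 2.3 hold and let $\beta$ be small. If $g^{-1}(I)$ contains no critical point, then $N_\beta=\emptyset$. Otherwise only levels $|t|\le T\beta^{2/3}$ contribute to $N_\beta$, and*
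$$|N_\beta|\le C\beta^{d/3}.$$
*Moreover, $N_\beta$ eventually lies in any given neighborhood of $V_0=|\{g<0\}|$.*

*Proof.* If there is no critical point, all points of a compact neighborhood of $g^{-1}(I)$ are steep for $(g-t)/\beta$ when $\beta$ is small. Then (2.1) and (U) give $E_t^-=E_t^+$ for $t\in I$.

Otherwise, Lemma 3.2(ii) restricts the levels, and (2.1) gives the last assertion. The rescaled plateaus are disjoint, so by (3.5) their total measure is at most $C|B_{R+2}|$. Scaling back completes the proof. ∎

## 4. Critical points that destroy exactness

The sets $E_t^-$ change topology as $t$ passes a critical value. We show that in many cases they can do so only by a jump.

### 4.1. Filling a sphere

Replacing $g$ by $-g$ and sets by their complements, we may assume $k\le d/2$. Let $X$ and $Y$ be the positive and negative spectral subspaces of $Q$, so that $\dim Y=k$.

By Lemma 2.2 with $r=1$, we can first enlarge $T$ and then choose a closed ball $B=\overline B_{R_1}$, $R_1>R$, with the following properties. Entire $(Q-\tau)$-minimizers, as well as rescaled minimizers for small $\beta$,

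- contain the sphere $S=Y\cap\partial B$ if $|\tau|\le T$;
- miss $X\cap B$ if $\tau=-T$;
- contain $Y\cap B$ if $\tau=T$.

For an entire minimizer $F$ with $|\tau|\le T$, the same lemma gives $|Q|\le CR_1$ on $\partial F\cap\partial B$. Since $z\cdot\nabla Q=2Q$, it follows from (3.3) that $\partial F$ is transversal to $\partial B$ if $R_1$ is large. If $k=0$, we also arrange that $\overline F$ lies in the interior of $B$.

For $k\ge1$, we say that a set $E\supset S$ *fills* $S$ if the inclusion $S\to E\cap B$ is null-homotopic. For $k=0$, this means $E\cap B\ne\emptyset$. Minimizers with $\tau=T$ fill $S$. Those with $\tau=-T$ do not, because $S$ links $X$.

The announced classification mentioned in Section 1 is the following statement. We use it only as a hypothesis.

**(Q8)** Every singular $0$-minimizing cone in $\mathbb R^8$ is a rotation of a cone $\{(x,y)\in\mathbb R^{8-j}\times\mathbb R^j:|x|<c|y|\}$ with $3\le j\le5$.

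**Lemma 4.1.** *Suppose that $d\le7$, or that $k\le1$, or that $(d,k)=(8,2)$ and (Q8) holds. Let $E_n$ be rescaled minimizers with $\beta_n\to0$ and $|\tau_n|\le T$, converging to $F$. If every $E_n$ fills $S$, then so does $F$.*

*Proof.* For $k=0$ we have $\overline F\cap B\neq\emptyset$ by (M2), and the claim follows. Let $k\ge1$.

*The case $d\le7$.* Let $\Sigma_0$ be a compact set of regular points of $\partial F\cap B$. By transversality and a partition of unity, there is a smooth compactly supported vector field $\xi$ with the following properties. It is tangent to $\partial B$, it vanishes near the singular set, and $\xi\cdot\nu\le0$ on $\partial F$, with strict inequality on $\Sigma_0$. Its flow $\Phi_s$, $s\ge0$, preserves $B$ and maps $F$ into $F$. The open set $\Phi_1^{-1}(F)$ contains $F\cup\Sigma_0$.

For $d\le7$ we may take $\Sigma_0=\partial F\cap B$. Then (M2) gives $\Phi_1(E_n\cap B)\subset F\cap B$ for large $n$. Hence $\Phi_1|_S$ is null-homotopic in $F\cap B$. The maps $\Phi_s|_S$ connect it to the inclusion.

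*The case $(d,k)=(8,2)$.* There are finitely many singular points $p_i$, all interior to $B$. By (Q8) and (M2), there are small disjoint open balls $U_i$ centered at $p_i$ such that, for large $n$, each $E_n\cap\partial U_i$ is diffeomorphic to the product of a ball and a sphere of dimension at least two. In particular, it is simply connected.

Take a smooth disc in $E_n\cap B$ that bounds $S$ and is transversal to the spheres $\partial U_i$. Their preimages are finitely many disjoint circles. Inside each outermost circle, replace the map by a contraction within the corresponding $E_n\cap\partial U_i$. The new disc avoids $\bigcup U_i$. The preceding argument now applies with $\Sigma_0=(\partial F\cap B)\setminus\bigcup U_i$.

*The case $k=1$.* Here $S$ consists of two points. Paths joining them in $E_n\cap B$ subconverge to a connected compact subset of $\overline F\cap B$. It therefore suffices to show that each $p\in\overline F\cap B$ has a neighborhood meeting exactly one path component of $F\cap B$. This is clear, using transversality on $\partial B$, unless $p$ is singular.

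Let $p$ be singular and $U=B_r(p)\subset B$. If $G$ is a component of $F\cap U$, then the perimeters of $G$ and $F\setminus G$ in $U$ add up to that of $F$, because $\mathcal H^{d-1}$-almost every boundary point is regular. Given a local competitor $G'$ for $G$, we compare $F$ with $G'\cup(F\setminus G)$ and find
$$\operatorname{Per}(G;U)\le\operatorname{Per}(G';U)+C|G\triangle G'|.$$
By the density estimates, only finitely many components meet $B_{r/2}(p)$.

Suppose that two of them have $p$ in their boundary. Blowing up along a common sequence gives disjoint nontrivial $0$-minimizing cones $K_1,K_2$. Simon's strict maximum principle [18] states that nested $0$-minimizers whose boundaries are connected and meet must coincide. Hence $K_1$ is the complement of $K_2$ up to a null set. This contradicts the density estimate for the complement of $F$ at $p$. ∎

### 4.2. The lower bound

**Theorem 4.2.** *Let Assumption 2.3 hold with a critical point of index $k$. Suppose that $d\le7$ or $k\in\{0,1,d-1,d\}$. Then there is $c>0$ such that, for all small $\beta$, the set $N_\beta$ contains an interval of length $c\beta^{d/3}$. Consequently,*
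$$c\beta^{d/3}\le|N_\beta|\le C\beta^{d/3}.$$
*If (Q8) holds, the same is true for $d=8$ and $k\in\{2,6\}$.*

*Proof.* Otherwise there are $\beta_n\to0$ for which the largest measure of a rescaled plateau with $|\tau|\le T$ tends to zero. The rescaled sets $E_t^-$ increase with $\tau$. They fill $S$ for $\tau=T$ and do not for $\tau=-T$. Let $\tau_n$ be the infimum of the levels at which they fill $S$.

Choosing levels sufficiently close to $\tau_n$, we obtain rescaled minimizers $E_n'\subset E_n$ such that $E_n$ fills $S$, $E_n'$ does not, and $|E_n\setminus E_n'|\to0$. Along a subsequence both converge to the same entire minimizer $F$, which fills $S$ by Lemma 4.1. A null-homotopy (a point, if $k=0$) has compact image in $F\cap B$. By (M2) this image lies in $E_n'$ for large $n$, a contradiction. The upper bound is Theorem 3.3. ∎

By (3.5), a fixed fraction of the resulting plateau of $w$ lies within distance $O(\beta^{1/3})$ of the critical point.

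## 5. Saddle points that preserve exactness

In this section $m=d-k$, and we assume
$$d\ge9\ \text{ and }\ k,m\ge2,\qquad\text{or}\qquad d=8\ \text{ and }\ k,m\ge3.\tag{5.1}$$
For $z=(x,y)\in\mathbb R^m\times\mathbb R^k$ we now fix
$$Q(z)=(k-1)|x|^2-(m-1)|y|^2,\qquad\mathcal C=\{Q<0\}.$$

### 5.1. Quadratic cones

Under (5.1), the cone $\mathcal C$ is a $0$-minimizer [2, 12, 17]. On its boundary, $|A|^2=(d-2)/|z|^2$. Let $\gamma_1<\gamma_2$ be the roots of $\gamma^2-(d-3)\gamma+d-2=0$. Then $|z|^{-\gamma_1}$ and $|z|^{-\gamma_2}$ are Jacobi fields, that is, solutions of $\Delta\varphi+|A|^2\varphi=0$. We fix $\gamma\in(\gamma_1,\gamma_2)$ and use three known results.

**(C1)** ([10, 19]; see [8, Secs. 2.3 and 2.5].) There are $O(m)\times O(k)$-invariant entire $0$-minimizers $\mathcal C_{\pm1}$ whose boundaries are smooth connected radial graphs. Outside a ball, these boundaries are normal graphs over $\partial\mathcal C$ of functions $\pm|z|^{-\gamma_1}(1+o(1))$, and this expansion may be differentiated twice.

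In particular, $|z\cdot\nu|$ is a positive Jacobi field on $\partial\mathcal C_{\pm1}$, comparable to $|z|^{-\gamma_1}$. We put $\mathcal C_0=\mathcal C$ and $\mathcal C_{\pm\lambda}=\lambda\mathcal C_{\pm1}$ for $\lambda>0$.

**(C2)** ([19]; see [8, Cor. 3.7].) An entire $0$-minimizer having $\mathcal C$ as a tangent cone at infinity is congruent to some $\mathcal C_\lambda$.

**(C3)** (A special case of [8, Thm. 3.1].) A $0$-minimizing cone sufficiently close to $\mathcal C$ is a rotation of $\mathcal C$.

Let $\mathcal M$ consist of all sets congruent to some $\mathcal C_\lambda$, all half-spaces, $\emptyset$ and $\mathbb R^d$. This family is invariant under translations and dilations. It is also closed in $L^1_{loc}$. Indeed, $|z|\ge c|\lambda|$ and $|A|\le C/|z|$ on $\partial\mathcal C_\lambda$, so a sequence whose centers or parameters diverge becomes flat on bounded sets.

**Lemma 5.1.** *Let $E_n\to\mathcal C$ as in (M2). Let $z_n\in\partial E_n$, $z_n\to0$ and $s_n\to0$. Then every subsequential limit of $(E_n-z_n)/s_n$ belongs to $\mathcal M$.*

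*Proof.* We use the metric $\mathsf d(E,F)=\int_{E\triangle F}e^{-|z|}dz$. There is $\theta_0>0$ such that every nontrivial $0$-minimizing cone with vertex $0$ and distance at most $\theta_0$ from $\mathcal M$ is a half-space or a rotation of $\mathcal C$. Otherwise a sequence of exceptions would converge to one of these cones, contradicting (M2) or (C3).

The continuous functions $\delta_n(r)=\mathsf d((E_n-z_n)/r,\mathcal M)$ tend to zero locally uniformly on $(0,1]$. Suppose that $\delta_n(s_n)>\theta$ along a subsequence, for some $\theta\in(0,\theta_0]$. Let $r_n$ be the largest $r\le1$ with $\delta_n(r)=\theta$. Then $r_n\to0$. A limit $G$ of $(E_n-z_n)/r_n$ is an entire $0$-minimizer with
$$0\in\partial G,\qquad\mathsf d(G,\mathcal M)=\theta,\qquad\mathsf d(G/r,\mathcal M)\le\theta\quad\text{for all }r\ge1.$$
A tangent cone of $G$ at infinity is thus a half-space or a rotation of $\mathcal C$. The monotonicity formula, or (C2), gives $G\in\mathcal M$, a contradiction. ∎

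### 5.2. The model problem

We shall use the following consequence of the strong maximum principle.

**(MP)** Let $L=-\Delta+q$ on a hypersurface $\Sigma$, and let $L\varphi=0$, $\psi>0$ and $L\psi\ge0$. Suppose that $\varphi/\psi\to0$ along sequences leaving every compact subset of $\Sigma$. If $L\psi>0$, or if $\Sigma$ is connected and noncompact, then $\varphi=0$.

**Proposition 5.2.** *For each $\tau\in\mathbb R$ there is at most one entire $(Q-\tau)$-minimizer $F$. If $\tau=0$, then $F=\mathcal C$. If $\tau\ne0$, then $\partial F$ is smooth. Moreover, let $\varphi$ solve*
$$L\varphi:=-\Delta\varphi-|A|^2\varphi+(\partial_\nu Q)\varphi=0$$
*on the regular part of $\partial F$. If $\varphi=O(2^{-|z|})$ at infinity and, in case $\tau=0$, $\varphi=O(|z|^{-\gamma})$ at the origin, then $\varphi=0$.*

*Proof.* Let $\tau=0$. The cone $\mathcal C$ is a $Q$-minimizer, since it minimizes both terms separately. By (3.5), the function $\sigma(r)=\mathcal H^{d-1}((F\triangle\mathcal C)\cap\partial B_r)$ is integrable on $(0,\infty)$. We exchange the two sets inside $B_r$, and use the $Q$-minimality of $F$ and the $0$-minimality of $\mathcal C$. This gives
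$$\int_{(F\triangle\mathcal C)\cap B_r}|Q|\,dz\le2\sigma(r)\quad\text{for a.e. }r.$$
Hence $F=\mathcal C$. Since $L|z|^{-\gamma_2}=|\nabla Q||z|^{-\gamma_2}>0$, (MP) yields $\varphi=0$.

Taking complements exchanges $k$ with $m$ and $\tau$ with $-\tau$. It thus remains to treat $\tau>0$.

*Step 1: behavior at infinity.* We claim that, for large $|z|$,
$$Q\le\tau+C/|z|\ \text{ on }\overline F,\qquad Q\ge\tau-C/|z|\ \text{ outside }F.\tag{5.2}$$
Lemma 2.2 with $r=(1+|z|)^{-1/2}$ gives $Q\le\tau+C(1+|z|)^{1/2}$ on $\overline F$. Let $z_1\in\overline F$ with $Q(z_1)\ge\tau$ and $s=|z_1|$ large. Maximize $\Psi=Q-|z-z_1|^2/s$ over $\overline F\cap\overline B_{s/2}(z_1)$. On the bounding sphere we have $\Psi<\tau\le\Psi(z_1)$, so a maximum point $p$ lies in the open ball.

Since $|\nabla\Psi(p)|\ge cs$, we have $p\in\partial F$, and the level set of $\Psi$ has curvature $O(1/s)$ at $p$. By (M3), $Q(z_1)\le Q(p)\le\tau+C/s$. The second inequality in (5.2) is proved in the same way.

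*Step 2: $\{Q<\tau\}\subset F$.* By (5.2), $\mathcal C\setminus F$ is bounded. As $0>Q-\tau$ on $\mathcal C$, (M4) gives $\mathcal C\subset F$. Suppose that $s=\inf_{\mathbb R^d\setminus F}Q<\tau$. Then $s\ge0$, and the infimum is attained by (5.2).

A direct computation shows that the sublevel sets of $Q$ have mean curvature
$$\operatorname{div}\frac{\nabla Q}{|\nabla Q|}=-\frac{8(k-1)(m-1)\,Q}{|\nabla Q|^3}.$$
If the infimum were attained at a point $p\ne0$, then (M3) applied to $\{Q<s\}\subset F$ would give $s-\tau\ge0$. Hence $0\notin F$ and $\overline{\mathcal C}\setminus\{0\}\subset F$.

Choose $\delta>0$ with $Q<\tau$ on $\overline B_\delta$. For small $e\in\mathcal C$ we have $(\overline{\mathcal C}-e)\cap\partial B_\delta\subset F$. Now (M4) in $B_\delta$ gives $0\in(\mathcal C-e)\cap B_\delta\subset F$, a contradiction.

*Step 3: uniqueness.* Let $F'$ be any entire $(Q-\tau)$-minimizer and let $\lambda>1$. The set $\lambda F$ is a minimizer for $\lambda^{-3}Q-\lambda^{-1}\tau$. By Step 2, $Q\ge\lambda^2\tau$ on $F'\setminus\lambda F$. This set is therefore bounded by (5.2), and on it
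$$(Q-\tau)-(\lambda^{-3}Q-\lambda^{-1}\tau)=(1-\lambda^{-3})Q-(1-\lambda^{-1})\tau>0 .$$
By (M4), $F'\subset\lambda F$. Letting $\lambda\to1$ and exchanging the two sets gives $F'=F$. The inclusion $F\subset\lambda F$ also shows that $z\cdot\nu\ge0$.

*Step 4: smoothness.* By uniqueness, $F$ is $O(m)\times O(k)$-invariant. Let $K$ be a tangent cone at $(x,y)\in\partial F$, where $x\ne0$ by Step 2. The cone $K$ is invariant under the stabilizer of this point and under translations tangent to its orbit.

If $y\ne0$, then $K$ is the product of $\mathbb R^{d-2}$ and a planar minimizing cone, so it is a half-space. If $y=0$, then $K=\mathbb R^{m-1}\times K'$, where $K'\subset\mathbb R\times\mathbb R^k$ is an $O(k)$-invariant minimizing cone. Off the axis, $\partial K'$ is regular by the preceding argument, and it consists of round cones $\{(s,y):s=c|y|\}$. Since $k\ge2$, such a cone is minimal only for $c=0$. Again $K$ is a half-space.

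*Step 5: the linearized equation.* Let $\zeta=z\cdot\nu\ge0$. We combine the standard identity $\Delta\zeta+|A|^2\zeta=H+z\cdot\nabla_{\partial F}H$ with $H=\tau-Q$ and $z\cdot\nabla Q=2Q$. Together with Step 2, this gives
$$L\zeta=3Q-\tau\ge2\tau .$$
By (3.3), the potential $\partial_\nu Q-|A|^2$ is positive outside a ball, and hence bounded below. Thus $L(\zeta+\delta)>0$ for small $\delta>0$. Applying (MP) with $\psi=\zeta+\delta$ gives $\varphi=0$. ∎

### 5.3. The full problem

It remains to transfer uniqueness from the model to nonsymmetric data, including levels at which the minimizers are singular or nearly so. We turn the distance between two minimizers into a Jacobi field, a device used for singular minimal hypersurfaces in [18, 20].

**(Lin)** Let $G_n,G_n'$ be $f_n$-minimizers converging as in (M2) to the same $f$-minimizer $G$, with $f$ smooth. Let $h_n=\operatorname{dist}(\cdot,\partial G_n')$ on $\partial G_n$, and let $\omega_n>0$. Suppose that $h_n/\omega_n$ is bounded near each compact subset of the regular part of $\partial G$. Then a subsequence converges there, locally uniformly, to $|\varphi|$, where $(-\Delta-|A|^2+\partial_\nu f)\varphi=0$.

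To see this, write both boundaries as normal graphs over $\partial G$. The difference $v_n$ of the graph functions satisfies $|v_n|=(1+o(1))h_n$. It solves a linear elliptic equation whose coefficients converge locally uniformly to those of the stated operator. Interior $W^{2,p}$ estimates give the compactness of $v_n/\omega_n$.

We shall weight the distance by the regularity scale (cf. [6])
$$\rho_E(z)=\sup\{r>0:\ \partial E\cap B_r(z)\text{ is regular and }|A|\le1/r\text{ on it}\},$$
with $\rho_E=0$ at singular points. It scales like a length, and $\rho_{\mathcal C_\lambda}(z)\ge c|z|$. By (M2), $\liminf\rho_{E_n}(z_n)\ge\rho_E(z)$ whenever $E_n\to E$ and $\partial E_n\ni z_n\to z$.

**Theorem 5.3.** *Assume (5.1). There is a neighborhood $\mathcal U$ of $D^2Q$ in the symmetric matrices with the following property. Whenever Assumption 2.3 holds with $D^2g(0)\in\mathcal U$, we have $N_\beta=\emptyset$ for all small $\beta$. In particular, all volumes in a fixed neighborhood of $V_0=|\{g<0\}|$ are then exact. The same holds for positive multiples and orthogonal conjugates of matrices in $\mathcal U$.*

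*Proof.* The last assertion follows by rescaling $\beta$ and rotating $\Omega$.

Suppose that no such neighborhood exists. Then there are data $(\Omega_n,g_n,I_n)$ with $D^2g_n(0)\to D^2Q$, each having plateaus with height in $I_n$ for arbitrarily small $\beta$. Choose such weights $\beta_n$ so small that the rescaled domains exhaust $\mathbb R^d$, the rescaled data converge to $Q$ in $C^2_{loc}$, and Lemma 3.2 applies. The constants $R$ and $T$ can be taken independent of $n$.

We obtain distinct nested rescaled minimizers $E_n,E_n'$ at a common level $\tau_n$, with $|\tau_n|\le T$. We pass to subsequences without further mention. Then $\tau_n\to\tau$, and by Proposition 5.2 both sequences converge to the same entire minimizer $F$.

The boundaries of $E_n$ and $E_n'$ differ. Otherwise the two nested sets would lie on the same side at almost every boundary point, and $\chi_{E_n}-\chi_{E_n'}$ would be constant, hence zero. We label the sets so that $h_n=\operatorname{dist}(\cdot,\partial E_n')$ does not vanish identically on $\partial E_n$. Put
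$$\rho_n=\min\{1,\rho_{E_n}\},\qquad W_n=\sup_{\partial E_n}\rho_n^\gamma h_n\in(0,\infty).$$
By Lemma 3.1, $\rho_n\ge c$ for $R\le|z|\le R+1$. Hence (3.4) gives
$$h_n\le C\,2^{-|z|}W_n\quad\text{on }\partial E_n\setminus B_R.\tag{5.3}$$
Choose $z_n\in\partial E_n$ with $\rho_n(z_n)^\gamma h_n(z_n)\ge W_n/2$. These points are bounded by (5.3). Thus $z_n\to z_*\in\partial F$, and $h_n(z_n)\to0$ by (M2).

*Case 1: $\rho_n(z_n)\ge c>0$.* The point $z_*$ is regular, since the curvature of $\partial\mathcal C$ is unbounded near its vertex. Applying (Lin) with $\omega_n=W_n$, we obtain a solution of $L\varphi=0$ with
$$|\varphi(z_*)|\ge\tfrac12,\qquad|\varphi|\le\min\{1,\rho_F\}^{-\gamma}.$$
By (5.3), $\varphi=O(2^{-|z|})$ at infinity. This contradicts Proposition 5.2.

*Case 2: $\rho_n(z_n)\to0$.* Now $z_*$ is singular, so $F=\mathcal C$ and $z_*=0$. Let
$$s_n=\max\{\rho_n(z_n),h_n(z_n)\}\to0,\qquad G_n=\frac{E_n-z_n}{s_n},\qquad G_n'=\frac{E_n'-z_n}{s_n}.$$
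We apply Lemma 5.1 at $z_n$ and at a nearest point of $\partial E_n'$. It shows that $G_n\to G$ and $G_n'\to G'$, where $G,G'\in\mathcal M$ are nested and have nonempty boundaries. With $\tilde h_n=\operatorname{dist}(\cdot,\partial G_n')$ we have $\max\{\rho_{G_n}(0),\tilde h_n(0)\}=1$. The choice of $z_n$ gives
$$\min\{s_n^{-1},\rho_{G_n}\}^\gamma\,\tilde h_n\le2\tilde h_n(0)\le2\quad\text{on }\partial G_n.\tag{5.4}$$

We claim that $G=G'$. In the limit, (5.4) yields $\operatorname{dist}(\cdot,\partial G')\le2\rho_G^{-\gamma}$ on $\partial G$. If $G$ is a half-space, then $\partial G\subset\partial G'$. So $G'$ is also a half-space, and the two agree because they are nested.

Otherwise, $G=\mathcal C_\lambda$ after a rigid motion, and
$$\operatorname{dist}(z,\partial G')=O(|z|^{-\gamma})\quad\text{as }|z|\to\infty\text{ on }\partial G .$$
Together with nestedness, this shows that $G'$ has the asymptotic cone $\mathcal C$. Hence $G'=p+\mathcal C_{\lambda'}$ for some $p$ and $\lambda'$. Along each ray of $\partial\mathcal C$, the distance between the two boundaries tends to $|p\cdot\nu|$. Since the normals span $\mathbb R^d$, we get $p=0$. If $\lambda'\ne\lambda$, the distance would be comparable to $|z|^{-\gamma_1}$ by (C1). This is impossible because $\gamma>\gamma_1$, and the claim follows.

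Consequently $\tilde h_n(0)\to0$, and $\rho_{G_n}(0)=1$ for large $n$. Thus $G$ is not a half-space and, as in Case 1, the origin is a regular point of $\partial G$. Let $p$ be the vertex of the asymptotic cone of $G$. By (5.4) and (Lin) with $\omega_n=\tilde h_n(0)$, there is a Jacobi field $\varphi$ on the regular part of $\partial G$ with
$$|\varphi(0)|=1,\qquad|\varphi|\le C|z-p|^{-\gamma}.$$
If $G$ is a cone, take $\psi=|z-p|^{-\gamma_1}+|z-p|^{-\gamma_2}$. Otherwise take $\psi=|(z-p)\cdot\nu|$. Since $\gamma_1<\gamma<\gamma_2$, (MP) applies in both cases and gives $\varphi=0$. This contradiction completes the proof. ∎

A single family of data displays both behaviors.

**Example 5.4.** Let $\Omega=B_2\subset\mathbb R^n\times\mathbb R^n$ and
$$g(x,y)=|x|^2-|y|^2+(|x|^2+|y|^2)^2 .$$
The critical values are $0$ and $-\frac14$, and $g\ge12$ on $\partial\Omega$. Hence Assumption 2.3 holds with $I=[-\frac18,\frac18]$. Let $\beta$ be small. For $n\le3$, thresholding fails on an interval of volumes near $V_0$ whose length has order $\beta^{2n/3}$, and the ROF solution has a plateau near the saddle. For $n\ge4$, problem (1.2) has a unique, binary solution for every $V$ near $V_0$, and the ROF solution has no plateau with height in $I$.

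## 6. Conclusion

For Morse data and small $\beta$, the volume constrained relaxation of [3] is exact at interior levels, except on a set of volumes of measure $O(\beta^{d/3})$ attached to the critical points. Up to dimension seven, every critical point contributes a set of this order, because the minimizers can change topology only by jumping. From dimension eight on, they can instead pass through a singular minimizing cone. This preserves exactness for an open set of Hessians.

Several questions remain. The case $d=8$, $k\in\{2,6\}$ is settled only under (Q8). In the range (5.1), we have not determined all Hessians that preserve exactness. Levels that meet $\partial\Omega$ require a separate analysis.
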